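\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{enumerate}
\usepackage{framed}
\usepackage{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{question}[lemma]{Question}
\theoremstyle{remark}
\newtheorem{rem}[lemma]{Remark}
\newtheorem{exa}[lemma]{Example}
\newcommand{\qede}{\hspace*{\fill}$\Diamond$\medskip}
\newenvironment{remark}{\begin{rem}}{\qede\end{rem}}
\newenvironment{ex}{\begin{exa}}{\qede\end{exa}}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Norm Convergence of Projection and Reflection Methods\\
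       for Noncommutative Moment Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that alternating projections, the Douglas--Rachford method and their
averaged relaxations converge in norm for a facially homogeneous self-dual cone,
such as the cone of positive Hilbert--Schmidt operators, and any hyperplane
meeting it. This fails for general self-dual cones. It also fails in codimension
two, already for sequences of positive semidefinite $2\times2$ matrices.
\end{abstract}

\section{Introduction}

A \emph{moment problem} consists in finding an element of a closed convex cone $S$
in Hilbert space which satisfies finitely many linear equations. If $A$ is the
affine subspace defined by the equations, a point of $S\cap A$ may be sought with
the \emph{method of alternating projections} or the \emph{Douglas--Rachford
method}. Both converge weakly when the problem has a solution.

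For a general cone nothing more is true, even with one equation. Hundal \cite{H04}
constructed a cone and a hyperplane for which alternating projections do not
converge in norm; see \cite{MR03,K08,BT26} for variants and simplifications. B\`ui
and Combettes \cite{BC20} obtained a counter-example for Douglas--Rachford
splitting of monotone operators, and B\`ui, Luo and Wang \cite{BLW26} recently
obtained one with Hundal's two sets. (Another feasibility example, due to Quan and
Patrinos, is reported in \cite{BT26}.) The cones in these examples are made for
the purpose.

The positive cone of a Hilbert lattice behaves better. For this cone and a
hyperplane, Bauschke and Borwein \cite{BB93} proved that alternating projections
converge in norm. Borwein, Sims and Tam \cite{BST15} extended their theorem to a
one-parameter family of methods containing the Douglas--Rachford method. Both
papers conjecture the same for every finite codimension, and Battistoni and
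Miglierina \cite{BM24} give further sufficient conditions in that direction.

The analysis in \cite{BST15} uses two properties of the cone: it is
\emph{self-dual}, and its projection $x\mapsto x^+$ \emph{preserves order}. The
positive semidefinite cone, to which these methods are routinely applied
\cite{HM11}, has the first property and lacks the second. So do its infinite
dimensional relatives, which arise when the unknown is a matrix-valued density or
a positive operator. One is therefore led to ask whether the hyperplane theorem
needs a lattice at all. We have not found this question in the literature.

\begin{quote}
We show that the lattice structure can be replaced by Connes' \emph{facial
homogeneity} (Theorem~\ref{th:main}), that self-duality alone is not enough
(Theorem~\ref{th:selfdual}), and that a second equation destroys norm convergence
as soon as scalars are replaced by $2\times2$ matrices (Theorem~\ref{th:two}).
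\end{quote}

In particular, consider the positive cone in the $L^2$-space of a von Neumann
algebra whose noncommutative part is infinite dimensional. The largest number of
equations for which norm convergence is guaranteed is exactly one
(Corollary~\ref{cor:vN}). Thus the theorems of \cite{BB93,BST15} survive the
passage to operators, while the operator versions of their conjectures are false.

Section~\ref{sec:prelim} collects what we need about self-dual cones.
Section~\ref{sec:conv} proves the convergence theorem, and
Section~\ref{sec:examples} constructs the counter-examples.

\section{Preliminaries}\label{sec:prelim}

Let $\HH$ be a real Hilbert space. We write $P_C$ for the nearest point projection
onto a nonempty closed convex set $C$, and $C^\oplus:=\{x:\ip{x}{C}\ge0\}$. The
range and nullspace of a linear operator $D$ are $R(D)$ and $N(D)$, and $\preceq$
is the usual order on self-adjoint operators.

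\begin{fact}[Moreau decomposition]\label{fact:moreau}
Let $C$ be a closed convex cone. Each $x\in\HH$ can be written in exactly one way
as $x=u-v$ with $u\in C$, $v\in C^\oplus$ and $\ip uv=0$. Moreover, $u=P_Cx$.
\end{fact}
\begin{proof}
See \cite[Th.~6.29]{BC11}.
\end{proof}

From now on $S$ is a \emph{self-dual cone}, that is, $S=S^\oplus$. We write its
Moreau decomposition as $x=x^+-x^-$, and write $x\le y$ if $y-x\in S$. Note that
$S-S=\HH$ and
\[
 0\le u\le v\quad\Longrightarrow\quad \|u\|^2+\|v-u\|^2\le\|v\|^2 .
\]
Hence the norm is monotone on $S$, and every bounded increasing sequence converges
in norm.

By a \emph{derivation} we mean a bounded self-adjoint operator $D$ such that
$e^{tD}S\subseteq S$ for all $t\in\mathbb R$. The following criterion is known
\cite{C74,EH79}. It shows that the derivations form a linear space which contains
$I$ and is closed in the weak operator topology.

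\begin{fact}[Derivations]\label{fact:der}
A bounded self-adjoint operator $D$ is a derivation if and only if $\ip{Du}{v}=0$
whenever $u,v\in S$ and $\ip uv=0$.
\end{fact}
\begin{proof}
If $D$ is a derivation, then $t\mapsto\ip{e^{tD}u}{v}$ has a minimum at $0$, so
$\ip{Du}{v}=0$. Conversely, suppose the condition holds, $|s|\|D\|<1$ and
$(I-sD)x\in S$. Then
\[
 0\le\ip{(I-sD)x}{x^-}=-\ip{(I-sD)x^-}{x^-},
\]
so $x^-=0$. Thus $(I-sD)^{-1}$ maps $S$ into $S$, and so does
$e^{tD}=\lim_n(I-tD/n)^{-n}$.
\end{proof}

A \emph{closed face} of $S$ is a closed convex cone $F\subseteq S$ such that
$0\le u\le v\in F$ implies $u\in F$. The set $F':=S\cap F^\perp$ is again a closed
face. Let $E_F$ be the orthogonal projection onto the closed span of $F$, and put
\[
 D_F:=\tfrac12\,(I+E_F-E_{F'}).
\]
This operator equals $1$ on $R(E_F)$, $0$ on $R(E_{F'})$, and $\frac12$ on the
orthogonal complement of these two spaces. Following Connes \cite{C74}, we call
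$S$ \emph{facially homogeneous} if $D_F$ is a derivation for every closed face
$F$. (The condition is usually imposed on all faces. We need only the closed
ones.)

\begin{ex}[Facially homogeneous self-dual cones]\label{ex:cones}\leavevmode
\begin{enumerate}[(a)]
\item The positive cone of a Hilbert lattice. Here $D_F=E_F$ is a band projection.
\item The positive semidefinite operators in the space of self-adjoint
Hilbert--Schmidt operators. The closed faces are the sets $pSp$ with $p$ an
orthogonal projection, $D_Fx=(px+xp)/2$, and $e^{tD_F}x=e^{tp/2}xe^{tp/2}$.
\item The sequences of positive semidefinite matrices in $\ell^2(\mathbb S^2)$.
This is the space of square summable sequences $x=(x(i))_{i=1}^\infty$ of real
symmetric $2\times2$ matrices, with $\ip xy=\sum_i\tr(x(i)y(i))$. The formulae in
(b) apply to each block $x(i)$.
\item The natural cone $L^2(\MM)^+$ of a von Neumann algebra $\MM$, in the
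self-adjoint part of its standard Hilbert space \cite{C74,Ha75}. More generally,
facially homogeneous self-dual cones correspond to JBW-algebras \cite{I84}.
\end{enumerate}
\end{ex}

\section{Norm Convergence for a Hyperplane}\label{sec:conv}

Let $A$ be a closed affine subspace of finite codimension with
$S\cap A\ne\emptyset$, and let $Q$ be the orthogonal projection onto
$(A-A)^\perp$. With $P_C^\lambda:=I+\lambda(P_C-I)$, define
\[
 T_\omega:=(1-\theta)I+\theta P_A^\mu P_S^\lambda,\qquad
 \omega=(\lambda,\mu,\theta)\in\Omega:=
 \big({]0,2]^2}\times{]0,1[}\big)\cup\big({]0,2[^2}\times\{1\}\big).
\]
Each $T_\omega$ is nonexpansive and fixes the points of $S\cap A$. The choice
$(1,1,1)$ gives alternating projections, and $(2,2,\frac12)$ gives the
Douglas--Rachford method. The hyperplane theorem of \cite{BST15} concerns the
parameters with $\theta\lambda=\theta\mu=1$.

\begin{framed}
In this section $\omega\in\Omega$ and $x_0\in\HH$ are arbitrary, and
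$x_{n+1}:=T_\omega x_n$.
\end{framed}

For any $w\in A$ we have $P_Ax=x-Q(x-w)$. Hence
\begin{equation}\label{eq:iter}
 x_{n+1}=x_n+\gamma x_n^--q_n,
\end{equation}
where $\gamma:=\theta\lambda\in{]0,2[}$, $q_n:=\theta\mu r_n$ and
$r_n:=Q(x_n+\lambda x_n^--w)$. We begin with some standard consequences of
Fej\'er monotonicity.

\begin{lemma}[Basic estimates]\label{lem:basic}
Let $w\in S\cap A$.
\begin{enumerate}[(a)]
\item $\sum_n\ip{x_n^-}{w}<\infty$ and $\|x_{n+1}-x_n\|\to0$. The sequences
$(x_n)$ and $(q_n)$ are bounded, and $(x_n^-)$ is relatively norm compact.
\item If $(\lambda,\mu)\neq(2,2)$, then $\sum_n\|q_n\|^2$ and
$\sum_n\|Q(x_n^+-w)\|^2$ are finite. If $(\lambda,\mu)=(2,2)$, then
$\gamma Q(x_n^+-w)=Q(x_n-x_{n+1})$.
\item The sequence $(x_n)$ converges weakly to a point $x$ with $x^+\in S\cap A$
and $x^-\in R(Q)$. If some subsequence converges in norm, then so does $(x_n)$.
\end{enumerate}
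\end{lemma}
\begin{proof}
Expanding the squares for $P_S^\lambda$, for $P_A^\mu$ and for the convex
combination gives
\begin{multline*}
 \theta^{-1}\big(\|x_n-w\|^2-\|x_{n+1}-w\|^2\big)=2\lambda\ip{x_n^-}{w}\\
 +\lambda(2-\lambda)\|x_n^-\|^2+\mu(2-\mu)\|r_n\|^2
 +(1-\theta)\|\lambda x_n^--\mu r_n\|^2 .
\end{multline*}
The four terms on the right are nonnegative, hence summable, and $(x_n)$ and
$(q_n)$ are bounded. If $(\lambda,\mu)\ne(2,2)$, at least two of the last three
coefficients are positive. Then $(x_n^-)$ and $(r_n)$ are both square summable,
and so is $Q(x_n^+-w)=r_n+(1-\lambda)Qx_n^-$. If $(\lambda,\mu)=(2,2)$, then
$\theta<1$, and the identity in (b) follows by applying $Q$ to \eqref{eq:iter}. In
both cases $x_{n+1}-x_n=\theta(\lambda x_n^--\mu r_n)\to0$. Since $R(Q)$ is finite
dimensional, \eqref{eq:iter} shows that $(x_n^-)$ is relatively compact. This
proves (a) and (b).

By Opial's theorem \cite{O67}, the orbits of an asymptotically regular
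nonexpansive map with a fixed point converge weakly to fixed points. So
$x_n\rightharpoonup x=T_\omega x$. Applying (b) and \eqref{eq:iter} to the
constant orbit of $x$ gives $Q(x^+-w)=0$ and $x^-\in R(Q)$. The last assertion
holds because $\|x_n-x\|$ is nonincreasing.
\end{proof}

The next lemma is a small refinement of the recession lemma in
\cite[Sec.~3]{BST15}.

\begin{lemma}[Reduction to the singular case]\label{lem:rec}
If $(x_n)$ does not converge in norm, then $\sum_n\|q_n\|=\infty$ and there is a
unit vector $a\in S$ with $A\subseteq\{a\}^\perp$.
\end{lemma}
\begin{proof}
Write $x_n=x_0+\sigma_n-\pi_n$, where $\sigma_n:=\gamma\sum_{k<n}x_k^-$ is
increasing and $\pi_n:=\sum_{k<n}q_k\in R(Q)$. Along a convergent subsequence of
$(\pi_n)$, the sequence $(\sigma_n)$ would be bounded and hence convergent, and so
$(x_n)$ would converge by Lemma~\ref{lem:basic}(c). Thus $\|\pi_n\|\to\infty$.

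Let $a\in R(Q)$ be a cluster point of $(\pi_n/\|\pi_n\|)$. It is also a cluster
point of $(\sigma_n/\|\pi_n\|)$, so $a\in S$. For $w\in S\cap A$ the numbers
$\ip{\sigma_n}{w}$ are bounded by Lemma~\ref{lem:basic}(a), so $\ip aw=0$.
Therefore $a$ is orthogonal to $A=w+N(Q)$.
\end{proof}

\begin{remark}[Loss of monotonicity]
In a lattice the singular case is governed by the inequality $(y-ta)^+\le y$, for
$y,a\in S$ and $t\geq0$. This is false for matrices. If $y$ and $a$ are the
projections onto two distinct, non-orthogonal lines in $\mathbb R^2$ and $t>0$,
then $(y-ta)^+$ has rank one and its range differs from that of $y$. The iterates
can thus rotate, and we must show that they cannot keep rotating into new
dimensions, as they do in Hundal's example.
\end{remark}

In place of the order we use a family of seminorms. Let $\DD$ be the set of
derivations with $0\preceq D\preceq I$. By Fact~\ref{fact:der}, it is compact in
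the weak operator topology. For $D\in\DD$ put $|x|_D:=\ip{Dx}{x}^{1/2}$.

\begin{lemma}[Growth of seminorms]\label{lem:semi}
Let $D\in\DD$. Then $|x|_D^2=|x^+|_D^2+|x^-|_D^2$ for all $x\in\HH$, and
\[
 |x_n^+|_D\le|x_m|_D+\sum_{k=m}^{n-1}|q_k|_D\qquad(m\le n).
\]
\end{lemma}
\begin{proof}
By Fact~\ref{fact:der}, $\ip{Dx^+}{x^-}=0$. This gives the identity, and also
\[
 |x+\gamma x^-|_D^2=|x^+|_D^2+(1-\gamma)^2|x^-|_D^2\le|x|_D^2 .
\]
Hence $|x_{k+1}|_D\le|x_k|_D+|q_k|_D$ by \eqref{eq:iter}. Sum over $k$ and use
$|x_n^+|_D\le|x_n|_D$.
\end{proof}

Facial homogeneity provides enough seminorms to separate almost orthogonal
elements of $S$. For operators, the following is the case $s=\frac12$ of the
inequality behind the quantum Chernoff bound \cite{A07}. The proof adapts an
argument of Powers and St{\o}rmer \cite{PS70}.

\begin{lemma}[Separation]\label{lem:sep}
Let $S$ be facially homogeneous and $u,v\in S$. There is $D\in\DD$ with
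\[
 \big(\|u\|^2-|u|_D^2\big)+|v|_D^2\le\ip uv .
\]
\end{lemma}
\begin{proof}
Let $z:=u-v$, $F:=S\cap\{z^-\}^\perp$ and $D:=D_F$. Then $z^+\in F$ and
$z^-\in F'$, so $Dz=z^+$. Consequently
\[
 |u|_D^2-|v|_D^2=\ip{z^+}{u+v}\ge\ip{z^+}{u}\ge\ip zu=\|u\|^2-\ip uv .\qedhere
\]
\end{proof}

We shall need to pass from an arbitrary element of $\DD$ back to a face.

\begin{lemma}[The face of a derivation]\label{lem:face}
Let $S$ be facially homogeneous and $D\in\DD$. Then $F:=S\cap N(D)$ is a closed
face, $E_{F'}S\subseteq S$, and
\[
 \|x-E_{F'}x\|^2\le2\big(\|x\|^2-|x|_D^2\big)\qquad(x\in\HH).
\]
\end{lemma}
\begin{proof}
For a derivation $B$, let $\HH_B$ be its spectral subspace for $]-\infty,0]$. By
the spectral theorem, $x\in\HH_B$ if and only if
$\sup_{t\ge0}\|e^{tB}x\|<\infty$. Since $0\le u\le v$ implies
$\|e^{tB}u\|\le\|e^{tB}v\|$, the set $S\cap\HH_B$ is a closed face. In particular
$F=S\cap\HH_D$ is a closed face, and $E_{F'}=\lim_{t\to\infty}e^{-tD_F}$ maps $S$
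into $S$.

The self-adjoint operators $e^{tD}$ preserve $S$ and fix $F$ pointwise, so they
preserve $F'$. Hence $R(E_{F'})$ is invariant under $D$. Consider the derivation
$B:=D+D_F-I$. It vanishes on $R(E_F)$, and it agrees with $D-I\preceq0$ on the
invariant subspace $R(E_{F'})$. So the closed face $G:=S\cap\HH_B$ contains both
$F$ and $F'$, which gives $G'\subseteq F'\cap(F')^\perp=\{0\}$.

It follows that $E_G=2D_G-I$ is a derivation. Therefore
$I-E_G=\lim_{t\to\infty}e^{-tE_G}$ maps $S$ into $S\cap G^\perp=\{0\}$. As
$S-S=\HH$, we obtain $E_G=I$. Thus $\HH_B=\HH$, that is, $B\preceq0$. Finally,
$I-D\succeq D_F\succeq\frac12(I-E_{F'})$.
\end{proof}

\begin{theorem}[Norm convergence for facially homogeneous cones]\label{th:main}
Let $S$ be a facially homogeneous self-dual cone in $\HH$, and let $A$ be a closed
hyperplane with $S\cap A\neq\emptyset$. For every $\omega\in\Omega$ and
$x_0\in\HH$, the sequence $(T_\omega^nx_0)$ converges in norm to a point $x$ with
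$x^+\in S\cap A$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:basic}(c), it suffices to find a norm convergent subsequence. By
Lemma~\ref{lem:rec}, we may assume that $A=\{a\}^\perp$ for a unit vector
$a\in S$, and that $q_n=t_na$ with
\[
 \tau_n:=\sum_{k<n}|t_k|\to\infty .
\]

\emph{Step 1: a subsequence with small residuals.}
Put $f_n:=\ip{a}{x_n^+}\ge0$. We claim that $\sum_n|t_n|f_n<\infty$. Use
Lemma~\ref{lem:basic}(b) with $w=0$. If $(\lambda,\mu)\ne(2,2)$, both factors are
square summable. Otherwise $\gamma f_n=\ip{a}{x_n-x_{n+1}}$ is summable, and
$(t_n)$ is bounded. This proves the claim. On the other hand, summing over those
$n$ with $\tau_n>0$,
\[
 \sum_n\frac{|t_n|}{\tau_n}\ge\sum_n\log\frac{\tau_{n+1}}{\tau_n}=\infty .
\]
Hence there are $n_k\to\infty$ with $\delta_k:=\tau_{n_k}f_{n_k}\to0$.

\emph{Step 2: a limiting derivation.}
Lemma~\ref{lem:sep}, applied to $u=x_{n_k}^+$ and $v=\tau_{n_k}a$, gives
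$D_k\in\DD$ with
\[
 \|x_{n_k}^+\|\le|x_{n_k}^+|_{D_k}+\sqrt{\delta_k},\qquad
 \tau_{n_k}|a|_{D_k}\le\sqrt{\delta_k}.
\]
By Lemma~\ref{lem:semi}, $\|x_{n_k}^+\|\le|x_m|_{D_k}+2\sqrt{\delta_k}$ whenever
$m\le n_k$. Let $D\in\DD$ be a cluster point of $(D_k)$ in the weak operator
topology, and let $\ell:=\liminf_n\|x_n^+\|$. Then
\begin{equation}\label{eq:D}
 Da=0,\qquad |x_m|_D\ge\ell\quad\text{for every }m.
\end{equation}

\emph{Step 3: compactness.}
Let $F:=S\cap N(D)$ and $E:=E_{F'}$. Since $Da=0$, we have
$\gamma|x_m^-|_D=|x_{m+1}-x_m|_D\to0$. By Lemma~\ref{lem:face},
Lemma~\ref{lem:semi} and \eqref{eq:D},
\[
 \tfrac12\|(I-E)x_m^+\|^2\le\|x_m^+\|^2-|x_m^+|_D^2
 \le\|x_m^+\|^2-\ell^2+|x_m^-|_D^2 .
\]
So $(I-E)x_m^+\to0$ along a subsequence. Next, $a\in F$ gives $Ea=0$, and hence
$Ex_{m+1}-Ex_m=\gamma Ex_m^-\in S$. Thus $(Ex_m)$ is bounded and increasing, and
so it converges in norm. Since $(x_m^-)$ is relatively compact,
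\[
 x_m=Ex_m+(I-E)x_m^+-(I-E)x_m^-
\]
has a norm convergent subsequence.
\end{proof}

\section{Limiting Examples}\label{sec:examples}

We now show that neither the codimension nor the hypothesis on the cone can be
dropped from Theorem~\ref{th:main}. Say that norm convergence \emph{fails
generically} for $(S,A)$ if, for every $\omega\in\Omega$, the points $x_0$ for
which $(T_\omega^nx_0)$ does not converge in norm form an open dense subset of
$\HH$. For such $x_0$, Lemma~\ref{lem:basic} shows that neither $(x_n)$ nor the
shadow sequence $(x_n^+)$ has a norm cluster point.

Both examples come from the following lemma. The idea is that one equation
$\ip{\sum_i\alpha_ig_i}{x}=0$, with $g_i\in S$ and rapidly decreasing weights,
imposes the equations $\ip{g_i}{x}=0$ one after another. Widely separated scales
also underlie Hundal's construction \cite{H04}. Here we do not compute the orbits,
but only test them against a weakly null sequence.

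\begin{lemma}[A criterion for failure]\label{lem:fail}
Let $S$ be a self-dual cone in a separable Hilbert space, let $Y$ be a closed
subspace of finite codimension with $S\cap Y^\perp=\{0\}$, and let
$g_1,g_2,\ldots\in S$ be unit vectors. Put
\[
 C_j:=S\cap Y\cap\{g_1,\dots,g_j\}^\perp .
\]
Suppose there are $u_j\in C_j$ with $\|u_j\|\ge1$ and $u_j\rightharpoonup0$, and
summable $\epsilon_j\ge0$, such that
\begin{equation}\label{eq:test}
 \ip{y}{u_{j+1}-u_j}\ge-\epsilon_j\|y\|\qquad(y\in C_j,\ j\ge1).
\end{equation}
Then there are summable weights $\alpha_i>0$ such that norm convergence fails
generically for $S$ and $A:=Y\cap\{\sum_i\alpha_ig_i\}^\perp$.
\end{lemma}
\begin{proof}
Let $\eta_j:=\sum_{i\ge j}\epsilon_i$, and let $(\zeta_k)_{k=1}^\infty$ be dense
in $\HH$. Since $(u_j)$ is bounded and weakly null, $\|u_j\|\ge1$ and
$\eta_j\to0$, we can choose $2\le j_1<j_2<\cdots$ so that the points
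$\xi_k:=\zeta_k+u_{j_k}/k$ satisfy
\begin{equation}\label{eq:start}
 \ip{\xi_k}{u_{j_k}}>\frac1{2k}+\eta_{j_k}\|\xi_k\| .
\end{equation}
Every tail of $(\xi_k)$ is dense. Write $\Omega$ as an increasing union of compact
sets $\Omega_k$.

Let $\mathcal P:=\{\alpha\in\ell^1:\alpha\ge0,\ \alpha_1=1\}$. For
$\alpha\in\mathcal P$ put $a_\alpha:=\sum_i\alpha_ig_i$ and
$A_\alpha:=Y\cap\{a_\alpha\}^\perp$, and let $T_{\omega,\alpha}$ be the operator
associated with $(S,A_\alpha)$. As $a_\alpha\in S\setminus\{0\}$, we have
$P_Ya_\alpha\ne0$. So the projection onto
$A_\alpha^\perp=Y^\perp\oplus\mathbb RP_Ya_\alpha$ is norm continuous in $\alpha$,
and $T_{\omega,\alpha}^nx$ is continuous in $(\omega,\alpha)$ for each $n$ and $x$.

Let $U_j$ consist of those $\alpha\in\mathcal P$ with the following property:
whenever $j_k\le j$ and $\omega\in\Omega_k$, there is $n\ge j$ such that
\begin{equation}\label{eq:U}
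 \ip{T_{\omega,\alpha}^n\xi_k}{u_j}>\frac1{2k}+\eta_j\|\xi_k\| .
\end{equation}
Only finitely many $k$ are involved and each $\Omega_k$ is compact, so $U_j$ is
open in $\mathcal P$. Also $U_1=\mathcal P$.

We claim that \emph{if $\alpha\in U_j$ has support $\{1,\dots,j\}$, then
$\alpha\in U_{j+1}$}. For such $\alpha$ we have $S\cap A_\alpha=C_j$, and this
cone contains $u_j$ and $u_{j+1}$. Let $j_k\le j+1$, $\omega\in\Omega_k$ and
$x_n:=T_{\omega,\alpha}^n\xi_k$. By \eqref{eq:iter}, $\ip{x_n}{u}$ is
nondecreasing in $n$ for each $u\in C_j$. If $j_k=j+1$, the required inequality
therefore follows from \eqref{eq:start}. If $j_k\le j$, let $x$ be the weak limit
of $(x_n)$. By Lemma~\ref{lem:basic}(c), $x^+\in C_j$ and $x^-\perp C_j$. Also
$\|x^+\|\le\|x\|\le\|\xi_k\|$, because $0$ is a fixed point. Using
\eqref{eq:test}, and then \eqref{eq:U} with the monotonicity just noted,
\[
 \ip{x}{u_{j+1}}=\ip{x}{u_j}+\ip{x^+}{u_{j+1}-u_j}
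 \ge\ip{x}{u_j}-\epsilon_j\|\xi_k\|>\frac1{2k}+\eta_{j+1}\|\xi_k\| .
\]
The same strict lower bound holds for $\ip{x_n}{u_{j+1}}$ when $n$ is large. This
proves the claim.

Let $(e_i)$ be the standard unit sequences and $\alpha^1:=e_1$. Suppose that
$\alpha^j\in U_j$ has support $\{1,\dots,j\}$. Choose $\rho_j>0$ so that $U_j$
contains the closed ball of $\mathcal P$ with centre $\alpha^j$ and radius
$\rho_j$. By the claim and the openness of $U_{j+1}$, we can choose
\[
 0<\alpha_{j+1}\le2^{-j}\min\{\rho_1,\dots,\rho_j\}
 \quad\text{with}\quad
 \alpha^{j+1}:=\alpha^j+\alpha_{j+1}e_{j+1}\in U_{j+1}.
\]
The limit $\alpha$ satisfies $\|\alpha-\alpha^j\|_1\le\rho_j$, so it lies in every
$U_j$.

Fix $\omega\in\Omega$, and let $k$ be so large that $\omega\in\Omega_k$. By
\eqref{eq:U}, there are $n_j\to\infty$ with
$\ip{T_{\omega,\alpha}^{n_j}\xi_k}{u_j}>1/(2k)$. Since $u_j\rightharpoonup0$, the
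orbit of $\xi_k$ does not converge in norm. So the points with nonconvergent
orbits are dense. They form an open set because, by nonexpansivity, a limit of
points with Cauchy orbits has a Cauchy orbit.
\end{proof}

\begin{theorem}[Failure in codimension two]\label{th:two}
Let $S$ be the cone of sequences of positive semidefinite matrices in
$\ell^2(\mathbb S^2)$. There is a closed subspace $A$ of codimension two, with
$S\cap A=\{0\}$, such that norm convergence fails generically for $(S,A)$.
\end{theorem}
\begin{proof}
\emph{Step 1: the constraints.}
Put $L_j:=(j+1)^3$ for $j\ge0$, and define $c_i>0$ for $i\ge1$ by
\[
 c_i^2:=L_{i-1}^{-2}-L_i^{-2}=\int_{L_{i-1}}^{L_i}\frac{2\,ds}{s^3}.
\]
Then $c_i<1/i$, $c_i=O(i^{-7/2})$ and $\sum_{i>j}c_i^2=L_j^{-2}$. Let $\one$ be
the $2\times2$ identity matrix and $V:=\operatorname{diag}(1,0)$. Define
$b\in\ell^2(\mathbb S^2)$ by
\[
 b(i):=-c_iV+\tfrac1i(\one-V).
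\]
Let $W_i$ be the projection onto the line through $(\cos\phi_i,\sin\phi_i)$, where
$\phi_i\in{]0,\pi/2[}$ and $\sin^2\phi_i=2c_i/(c_i+1/i)$. Then
\begin{equation}\label{eq:flip}
 \tr(b(i)V)=-c_i,\qquad \tr(b(i)W_i)=c_i,\qquad
 \|W_i-V\|=\sqrt2\sin\phi_i=O(i^{-5/4}).
\end{equation}
Let $Y:=\{b\}^\perp$, and let $g_i$ have $i$th block $\one-W_i$ and all other
blocks zero. Since $\pm b\notin S$, we have $S\cap Y^\perp=\{0\}$. The cones of
Lemma~\ref{lem:fail} are
\[
 C_j=\{y\in S:\ip by=0,\ y(i)\in\mathbb R_+W_i\text{ for }i\le j\}.
\]

\emph{Step 2: the test vectors.}
Define $v_j\in S$ by
\[
 v_j(i):=\begin{cases}
   c_i(2L_{i-1}-L_j)^+\,W_i,& i\le j,\\
   c_iL_j\,V,& i>j.
 \end{cases}
\]
We have
\[
 \Sigma_j:=\sum_{i\le j}c_i^2(2L_{i-1}-L_j)^+
 \le\int_{L_j/2}^{L_j}(2s-L_j)\frac{2\,ds}{s^3}=\frac1{L_j}.
\]
Consequently
\[
 \ip{b}{v_j}=\Sigma_j-1/L_j\in[-1/L_j,0],\qquad
 1\le\|v_j\|^2\le1+L_j\Sigma_j\le2 .
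\]
Let $p_j\in S$ have $(j+1)$st block $-(j+1)\ip{b}{v_j}(\one-V)$ and all other
blocks zero. Then $\|p_j\|\le(j+1)^{-2}$, and $u_j:=v_j+p_j$ satisfies
$u_j\in C_j$ and $1\le\|u_j\|\le2$. For fixed $i$ we have $u_j(i)=0$ when $j$ is
large, so $u_j\rightharpoonup0$.

\emph{Step 3: verification of \eqref{eq:test}.}
Let $y\in C_j$. Put $h:=L_{j+1}-L_j=O(j^2)$ and $d:=v_{j+1}-v_j+hb$. We examine
the blocks of $d$.
\begin{enumerate}[(i)]
\item If $i\le j$, then $\tr(d(i)W_i)\ge-hc_i+hc_i=0$ by \eqref{eq:flip}. Hence
$\tr(d(i)y(i))\ge0$.
\item If $i>j+1$, then $d(i)=\frac hi(\one-V)$, so again $\tr(d(i)y(i))\ge0$.
\item If $i=j+1$, then $d(i)$ is the sum of $\frac hi(\one-V)$ and
$c_i\big((L_j-h)^+W_i-(L_j+h)V\big)$. The latter matrix has norm at most
$c_i(L_j\|W_i-V\|+2h)=O(j^{-3/2})$.
\end{enumerate}
Since $\ip by=0$, there is an absolute constant $\kappa>0$ such that
\[
 \ip{y}{u_{j+1}-u_j}=\ip yd+\ip{y}{p_{j+1}-p_j}\ge-\kappa j^{-3/2}\|y\| .
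\]

Lemma~\ref{lem:fail} now provides the subspace
$A=\{b,\sum_i\alpha_ig_i\}^\perp$. If $y\in S\cap A$, then $y(i)=y_iW_i$ with
$y_i\ge0$ for every $i$, and $0=\ip by=\sum_ic_iy_i$. Hence $y=0$.
\end{proof}

\begin{remark}[The role of noncommutativity]
By \eqref{eq:flip}, a very small rotation takes $V$ to $W_i$ and reverses the sign
with which the $i$th block enters the equation $\ip by=0$. As the blocks are
rotated in turn, this equation pushes mass into ever later blocks. Distinct
extreme rays of a Hilbert lattice cone are orthogonal, so the construction does
not apply to the lattice conjectures of \cite{BB93,BST15}.
\end{remark}

The cone of Theorem~\ref{th:two} embeds in most cones of operators, and the
example travels with it.

\begin{corollary}[One equation is the exact limit]\label{cor:vN}
Let $\MM$ be a von Neumann algebra and $S:=L^2(\MM)^+$.
\begin{enumerate}[(a)]
\item For every closed hyperplane meeting $S$ and every $\omega\in\Omega$, all
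orbits of $T_\omega$ converge in norm.
\item Suppose $\MM$ is not the direct sum of an abelian algebra and a finite
dimensional algebra (either of which may be zero). Then there is a closed subspace
of codimension two such that each $T_\omega$, $\omega\in\Omega$, has an orbit
which does not converge in norm.
\end{enumerate}
In particular, both conclusions hold for the positive Hilbert--Schmidt operators
on an infinite dimensional Hilbert space.
\end{corollary}
\begin{proof}
(a) Combine Theorem~\ref{th:main} with Example~\ref{ex:cones}(d).

(b) We use the type decomposition \cite[Ch.~V]{T79}. If $\MM$ has a summand of
type II or III, or a properly infinite summand, then this summand contains an
infinite sequence of mutually orthogonal non-abelian projections. Otherwise the
complement of the abelian summand of $\MM$ is finite of type I and has infinite
dimensional centre, which again provides such a sequence. Every non-abelian
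projection dominates two nonzero, orthogonal, equivalent projections. So there are
nonzero partial isometries $m_{i2}\in\MM$, $i\geq1$, such that all the projections
$m_{i1}:=m_{i2}^*m_{i2}$ and $m_{i2}m_{i2}^*$ are mutually orthogonal.

Let $J$ be the modular conjugation. Recall from \cite{Ha75} that $J\MM J$ is the
commutant of $\MM$, that $mJmJ$ maps $S$ into $S$ for $m\in\MM$, and that
$pJpJ\ne0$ for every nonzero projection $p\in\MM$. Choose unit vectors
$\xi_i\in m_{i1}Jm_{i1}J(S)\subseteq S$. The vectors $m_{ik}Jm_{il}J\xi_i$, for
$i\ge1$ and $k,l\in\{1,2\}$, are orthonormal. Hence
\[
 \Phi x:=\sum_{i,k,l}x(i)_{kl}\,m_{ik}Jm_{il}J\xi_i
\]
defines a linear isometry on $\ell^2(\mathbb S^2)$. If the only nonzero block of
$x$ is $x(i)=zz^{\mathsf T}$ with $z\in\mathbb R^2$, then $\Phi x=mJmJ\xi_i\in S$,
where $m=z_1m_{i1}+z_2m_{i2}$. So $\Phi$ maps the cone of Theorem~\ref{th:two}
into $S$, and Fact~\ref{fact:moreau} gives $(\Phi x)^+=\Phi(x^+)$. With $A$ as in
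that theorem, the subspace $\widehat A:=\Phi(A^\perp)^\perp$ has codimension two
and $P_{\widehat A}\Phi=\Phi P_A$. Thus $\Phi$ maps orbits isometrically to
orbits.
\end{proof}

Finally, we return to a single equation. The passage below to a maximal set of
vectors with nonnegative inner products follows Barker and Foran \cite{BF76}.

\begin{theorem}[Self-duality is not enough]\label{th:selfdual}
There are a self-dual cone $\widehat S$ in a separable Hilbert space and a closed
hyperplane $A$ through the origin such that norm convergence fails generically for
$(\widehat S,A)$.
\end{theorem}
\begin{proof}
Take $C_j$, $u_j$ and $\epsilon_j:=\kappa j^{-3/2}$ from the proof of
Theorem~\ref{th:two}. By Fact~\ref{fact:moreau}, $u_{j+1}-u_j=d_j-y_j$ with
$d_j\in C_j^\oplus$, $y_j\in C_j$ and $\ip{d_j}{y_j}=0$. Putting $y=y_j$ in
\eqref{eq:test} gives $\|y_j\|\le\epsilon_j$. In
$\HH:=\ell^2(\mathbb S^2)\oplus\ell^2$, consider the vectors
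\[
 \hat g_j:=(0,e_j),\qquad
 \hat u_j:=\Big(u_j,\sum_{i>j}2^{-i}e_i\Big),\qquad
 \hat d_j:=\Big(d_j,\,2^{j+1}\|d_j\|\sum_{i\le j}e_i\Big).
\]
Any two of them have nonnegative inner product. Indeed, if $k\ge j$ then
$u_k\in C_j$, so $\ip{\hat u_k}{\hat d_j}=\ip{u_k}{d_j}\ge0$. If $k<j$ then
$\ip{\hat u_k}{\hat d_j}\ge-2\|d_j\|+2\|d_j\|=0$. Also
$\ip{\hat d_j}{\hat d_k}\ge(2^{j+k+2}-1)\|d_j\|\|d_k\|$, and the remaining cases
are clear.

By Zorn's lemma, these vectors lie in a set $\widehat S$ which is maximal subject
to $\widehat S\subseteq\widehat S^\oplus$. Adjoining any element of
$\widehat S^\oplus$ preserves this property, so $\widehat S=\widehat S^\oplus$.

Let $\widehat C_j:=\widehat S\cap\{\hat g_1,\dots,\hat g_j\}^\perp$. Then
$\hat u_j\in\widehat C_j$, $\|\hat u_j\|\ge1$ and $\hat u_j\rightharpoonup0$. If
$\hat y=(y,z)\in\widehat C_j$, then $\ip{y}{d_j}=\ip{\hat y}{\hat d_j}\ge0$, and
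therefore
\[
 \ip{\hat y}{\hat u_{j+1}-\hat u_j}=\ip{y}{d_j-y_j}-2^{-j-1}z_{j+1}
 \ge-(\epsilon_j+2^{-j-1})\|\hat y\| .
\]
Apply Lemma~\ref{lem:fail} with $Y=\HH$.
\end{proof}

\section{Conclusion}

With one linear equation, norm convergence does not require the projection onto
the cone to preserve order. It is enough that the cone be self-dual and that each
closed face give rise to a derivation. With two equations this no longer suffices,
even for an infinite product of three dimensional cones.

Our examples are not fully explicit. The weights in Lemma~\ref{lem:fail} come from
a compactness argument, and Theorem~\ref{th:selfdual} uses Zorn's lemma. The
generic failure of norm convergence is also proved only for a specially chosen
subspace, and Lemma~\ref{lem:rec} shows that any such subspace lies in a
supporting hyperplane of the cone. In Theorem~\ref{th:two} the positive elements
of $A^\perp$ form a single ray, which suggests asking about the opposite extreme.

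\begin{question}
Let $S$ be a facially homogeneous self-dual cone, and let $A$ be a closed subspace
whose orthogonal complement is spanned by finitely many elements of $S$. Do all
orbits of $T_\omega$ converge in norm?
\end{question}

\begin{thebibliography}{99}

\bibitem{A07} K.M.R. Audenaert, J. Calsamiglia, R. Mu\~noz-Tapia, E. Bagan,
Ll. Masanes, A. Ac\'in and F. Verstraete.
\newblock Discriminating states: the quantum Chernoff bound.
\newblock Phys. Rev. Lett., 98:160501 (2007).

\bibitem{BF76} G.P. Barker and J. Foran.
\newblock Self-dual cones in Euclidean spaces.
\newblock Linear Algebra Appl., 13:147--155 (1976).

\bibitem{BM24} F. Battistoni and E. Miglierina.
\newblock A note on the moment problem for codimension greater than 1.
\newblock Preprint arXiv:2412.10162 (2024).

\bibitem{BB93} H.H. Bauschke and J.M. Borwein.
\newblock On the convergence of von Neumann's alternating projection algorithm for
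two sets.
\newblock Set-Valued Anal., 1:185--212 (1993).

\bibitem{BC11} H.H. Bauschke and P.L. Combettes.
\newblock Convex analysis and monotone operator theory in Hilbert spaces.
\newblock Springer (2011).

\bibitem{BT26} H.H. Bauschke and T.T. Tung.
\newblock A family of alternating projection examples whose Ces\`aro means fail to
converge strongly.
\newblock Preprint arXiv:2611.14829 (2026).

\bibitem{BST15} J.M. Borwein, B. Sims and M.K. Tam.
\newblock Norm convergence of realistic projection and reflection methods.
\newblock Optimization, 64(1):161--178 (2015). arXiv:1312.7323.

\bibitem{BC20} M.N. B\`ui and P.L. Combettes.
\newblock The Douglas--Rachford algorithm converges only weakly.
\newblock SIAM J. Control Optim., 58:1118--1120 (2020).

\bibitem{BLW26} M.N. B\`ui, H. Luo and X. Wang.
\newblock The Douglas--Rachford algorithm for normal cones converges only weakly.
\newblock Preprint arXiv:2610.26147 (2026).

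\bibitem{C74} A. Connes.
\newblock Caract\'erisation des espaces vectoriels ordonn\'es sous-jacents aux
alg\`ebres de von Neumann.
\newblock Ann. Inst. Fourier, 24(4):121--155 (1974).

\bibitem{EH79} D.E. Evans and H. Hanche-Olsen.
\newblock The generators of positive semigroups.
\newblock J. Funct. Anal., 32:207--212 (1979).

\bibitem{Ha75} U. Haagerup.
\newblock The standard form of von Neumann algebras.
\newblock Math. Scand., 37:271--283 (1975).

\bibitem{HM11} D. Henrion and J. Malick.
\newblock Projection methods in conic optimization.
\newblock arXiv:1103.1511 (2011).

\bibitem{H04} H.S. Hundal.
\newblock An alternating projection that does not converge in norm.
\newblock Nonlinear Anal., 57(1):35--61 (2004).

\bibitem{I84} B. Iochum.
\newblock C\^ones autopolaires et alg\`ebres de Jordan.
\newblock Lecture Notes in Mathematics 1049, Springer (1984).

\bibitem{K08} E. Kopeck\'a.
\newblock Spokes, mirrors and alternating projections.
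\newblock Nonlinear Anal., 68(6):1759--1764 (2008).

\bibitem{MR03} E. Matou\v{s}kov\'a and S. Reich.
\newblock The Hundal example revisited.
\newblock J. Nonlinear Convex Anal., 4:411--427 (2003).

\bibitem{O67} Z. Opial.
\newblock Weak convergence of the sequence of successive approximations for
nonexpansive mappings.
\newblock Bull. Amer. Math. Soc., 73:591--597 (1967).

\bibitem{PS70} R.T. Powers and E. St{\o}rmer.
\newblock Free states of the canonical anticommutation relations.
\newblock Comm. Math. Phys., 16:1--33 (1970).

\bibitem{T79} M. Takesaki.
\newblock Theory of operator algebras I.
\newblock Springer (1979).

\end{thebibliography}
\end{document}
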